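# The Worst-Case Convergence Rate of ADP-Lagged with $B$ Asset Levels and Visit-Count Stepsizes $N^{-\beta}$, $1/2<\beta<1$, Is $n^{-\Theta(1/B)}$

Claude

*Autonomous unpublished manuscript*

Nascimento and Powell proved that their ADP-lagged algorithm learns an optimal acquisition policy without exploration. We determine the order of its worst-case convergence exponent when the stepsize is comparable to $N^{-\beta}$, where $N$ counts visits to the current state and $1/2<\beta<1$. Let $B$ be the largest attainable asset level. For every $B\ge 20/(1-\beta)$ and every sufficiently large $n$, we construct an instance on which the expected loss of the greedy policy is at least $n^{-40/B}$ at each iteration between $n/2$ and $n$. The instance depends on $n$. Its value function is linear, and the bound holds even if the algorithm starts from that function. Conversely, on every instance the expected loss averaged over $n$ iterations is $O(n^{-(1-\beta)/(B+7)})$, with a constant depending only on the problem size and the stepsize parameters. Thus no convergence exponent independent of $B$ is possible, however the constants are allowed to grow with the problem size.

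*Key words:* approximate dynamic programming; stochastic approximation; rate of convergence; lower bounds

*MSC2000 subject classification:* Primary: 93E35, 62L20; secondary: 90C39

**1. Introduction.** In the lagged asset acquisition problem, a buyer accumulates an asset over $T$ periods at Markovian prices, and a random demand and unit reward are revealed at the end. The value function is concave in the amount held. The ADP-lagged algorithm of Nascimento and Powell [12] stores estimates of its slopes and follows the greedy policy along a sample path. It updates the two slopes next to each visited state and then restores concavity with the level projection of Topaloglu and Powell [16]. The main theorems of [12] state that the slopes at recurrent states, and the decisions, become optimal almost surely.

The goal of this paper is to find how fast this convergence can be guaranteed to be. We work with stepsizes of order $N^{-\beta}$, $1/2<\beta<1$. They satisfy the conditions of [12], and they are the usual remedy for the slowness of harmonic stepsizes (Even-Dar and Mansour [5]; see also Ryzhov et al. [15]).

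Existing theory suggests a rate $Cn^{-\gamma}$, with the size of the problem affecting only $C$. Bounds for asynchronous Q-learning have this form when every state is sampled at a guaranteed frequency (Even-Dar and Mansour [5], Qu and Wierman [14]). Pure exploitation gives no such guarantee, but a rarely visited state also contributes little to the profit. Indeed, Liang et al. [10] show that pure exploitation with replanning on an estimated model has regret of order $\sqrt n$, up to logarithms, in tabular problems with exogenous uncertainty. For another trajectory-following method, stochastic dual dynamic programming, Leclère [9] obtains iteration bounds polynomial in the horizon. These results do not cover local updates combined with a projection. For that family, the guarantees we know of are asymptotic (Nascimento and Powell [12, 13], Kunnumkal and Topaloglu [8], Jiang and Powell [7]).

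We show that for ADP-lagged the size of the problem enters the *exponent*. In the worst case, an average loss of $\varepsilon$ takes $(1/\varepsilon)^{\Theta(B)}$ iterations as $\varepsilon\to0$. The cause is the projection, through which noise at rarely visited asset levels can hold the most frequently visited slope above its true value.

Several of our tools have precedents. The slopes move like ordered particles that push their neighbors, as in the models of Borodin and Ferrari [3], although we use no result from that theory. Our upper bound brackets the iterates, as do Bertsekas and Tsitsiklis [2] and Nascimento and Powell [12]. Following a bracket along the trajectory is an idea from bounded real-time dynamic programming (McMahan et al. [11]). Charging the loss to the decrease of a bound appears in Efroni et al. [4].

For the stepsizes above, the paper contributes:

- (a) a worst-case lower bound $n^{-40/B}$, for $B\ge20/(1-\beta)$ and large $n$;
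- (b) a finite-time upper bound for the unmodified algorithm on all instances, whose exponent has the same order in $B$; and
- (c) a proof that exact expectations, used in place of samples, give an exponent independent of $B$ from any admissible initial slopes.

Sections 2 and 3 describe the problem and the algorithm. Section 4 gives the assumptions and the results. Section 5 outlines the arguments, §6 proves the theorems, and §7 concludes. The lemmas are proved in Appendix B.

**2. Problem formulation and model.** In period $t=0,\dots,T-1$ the buyer observes a price $P_t>0$ and orders $x_t\in\{0,\dots,M_t\}$, where $M_t\ge1$. Prices form an exogenous Markov chain with finite supports $\mathcal P_t$. The asset level is $R_t=R_{t-1}+x_t$, with $R_{-1}=0$. The profit is
$$\hat r\min(\widehat D,R_{T-1})-\sum_tP_tx_t .$$
The demand $\widehat D$ is a positive integer and $0<\hat r\le r^*$. Their joint law depends on the past only through $P_{T-1}$. Put
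$$B_t=M_0+\dots+M_t,\qquad B=B_{T-1},\qquad Z=\sum_t|\mathcal P_t|(B_t+1).$$
Thus $Z$ is the number of postdecision states, and $T\le B$.

A *slope vector* $v$ has entries $v_t(P,R)$, $1\le R\le B_t$, that are nonincreasing in $R$. Writing med for the median, define
$$(Hv)_t(P,R)=\mathbb E\big[\operatorname{med}\{P_{t+1},\,v_{t+1}(P_{t+1},R),\,v_{t+1}(P_{t+1},R+M_{t+1})\}\mid P_t=P\big]\tag{1}$$
for $t<T-1$, and
$$(Hv)_{T-1}(P,R)=\mathbb E[\hat r1_{\{\widehat D\ge R\}}\mid P_{T-1}=P].\tag{2}$$
We use one result from [12, Proposition 2.1]: the optimal postdecision value functions $V_t^*(P,\cdot)$ are concave and piecewise linear with integer break points, and their slopes satisfy $v^*=Hv^*$.

From (1) and (2), $H$ is monotone, is nonexpansive in the maximum norm, and maps slope vectors to slope vectors.

**3. Algorithmic strategy.** ADP-lagged starts from a slope vector $\bar v^0$ with entries in $[0,r^*]$. In iteration $i$ it draws prices, demand and reward independently of earlier iterations. It then performs three steps for $t=0,\dots,T-1$.

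*Decision.* It chooses $R_t^i$ greedily with respect to $\bar v^{i-1}$, with any fixed rule for ties. Hence
$$\begin{aligned}R_t^i>R_{t-1}^i&\ \Longrightarrow\ \bar v_t^{i-1}(P_t^i,R_t^i)\ge P_t^i,\\ R_t^i<R_{t-1}^i+M_t&\ \Longrightarrow\ \bar v_t^{i-1}(P_t^i,R_t^i+1)\le P_t^i.\end{aligned}\tag{3}$$

*Update.* Let $I_t^i=\{R_t^i,R_t^i+1\}\cap[1,B_t]$. For $R\in I_t^i$, the sample slope $\hat v_{t+1}^i(R)$ is the realized value of the variable inside the expectation in (1) or (2), with $v=\bar v^{i-1}$. The algorithm sets
$$\bar v_t^i(P_t^i,R)=(1-\alpha_t^i)\,\bar v_t^{i-1}(P_t^i,R)+\alpha_t^i\,\hat v_{t+1}^i(R).$$

*Projection.* At the same period and price, each slope of index below $R_t^i$ is replaced by its maximum with the new slope at $R_t^i$. Each slope of index above $R_t^i+1$ is replaced by its minimum with the new slope at $R_t^i+1$.

All other entries are unchanged. The iterates remain slope vectors with entries in $[0,r^*]$.

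**4. Theoretical conditions and main results.** Let $\mathcal F_t^i$ be the history up to the decision in period $t$ of iteration $i$. The stepsize $\alpha_t^i\in(0,1]$ is $\mathcal F_t^i$-measurable. Let $N_t^i$ be the number of visits to $(P_t^i,R_t^i)$ in period $t$ during iterations $1,\dots,i$. We fix $\beta\in(1/2,1)$ and $\kappa\ge1$, and assume that
$$\kappa^{-1}(N_t^i)^{-\beta}\le\alpha_t^i\le\kappa\,(N_t^i)^{-\beta}.\tag{4}$$
Within these limits the stepsizes may be chosen adaptively. Condition (4) implies the stepsize conditions (7)–(9) of [12].

The *loss* $L^i$ is the optimal expected profit minus the expected profit of the policy that is greedy for $\bar v^{i-1}$, divided by $r^*$.

**THEOREM 4.1.** *Let $B\ge20/(1-\beta)$ and $n\ge n_0(\beta,\kappa,B)$. There is an instance, depending on $B$ and $n$, with the following properties. It has $T=B$, $M_t=1$, at most three prices per period, constant demand, rewards in $\{1,2\}$, and equal optimal slopes. For every stepsize rule satisfying (4), and every initial slope vector with entries in $[1,2]$, including $\bar v^0=v^*$,*
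$$\mathbb E L^i\ge n^{-40/B}\qquad\text{for all } n/2<i\le n.$$

**THEOREM 4.2.** *Assume (4), or only that $\kappa^{-1}i^{-\beta}\le\alpha_t^i\le\kappa(N_t^i)^{-\beta}$. There is $C=C(\beta,\kappa)$ such that, for every instance, every initial slope vector with entries in $[0,r^*]$, every $n\ge2$ and every $\delta\in(0,1)$,*
$$\frac1n\sum_{i=1}^n\mathbb EL^i\le10BT\delta+CZ^{12}\ln^2(Zn)\Big(\frac3\delta\Big)^{B+5}n^{\beta-1}.$$

Taking $\delta=3n^{-(1-\beta)/(B+7)}$ in Theorem 4.2 gives the following consequence of the two theorems.

**COROLLARY 4.1.** *Assume (4), and fix $B\ge20/(1-\beta)$ and $K\ge3$. Let $\mathcal L_n$ be the supremum of $n^{-1}\sum_{i\le n}\mathbb EL^i$ over initial slopes and over instances with largest asset level $B$ and at most $K$ prices per period. For all sufficiently large $n$,*
$$\tfrac12\,n^{-40/B}\le\mathcal L_n\le31B^2\,n^{-(1-\beta)/(B+7)}.$$

The last result concerns the real-time dynamic programming (RTDP) variant of [12, §7], which is modeled on Barto et al. [1]. It does not require optimistic initial values.

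**PROPOSITION 4.1.** *Replace each sample slope by its conditional expectation $(H\bar v^{i-1})_t(P_t^i,R)$. If all stepsizes in the first $n$ iterations are at least a constant $\underline\alpha>0$, then*
$$\sum_{i\le n}\mathbb EL^i\le BZ/\underline\alpha$$
*for every instance and every initial slope vector with entries in $[0,r^*]$. Under (4), the average loss is therefore at most $\kappa BZn^{\beta-1}$.*

**5. Sketch of the analysis.** For the lower bound, all true slopes are equal. We keep the estimates slightly above their common value for almost $n$ iterations, up to a factor $n^{O(1/B)}$.

Suppose that one asset level is visited $Q$ times less often than another. Its steps are $Q^\beta$ times larger. Between two of its upward steps, the frequent level fluctuates by only about $\sqrt Q$ of its own steps. Since $\beta>1/2$, the rare level can lift the frequent one, through the projection, by more than the frequent one loses.

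This effect cannot simply be iterated. After a lift the two slopes are equal, so the frequent one drags the rare one down. We therefore use two levels at each scale.

- A *carrier* moves almost like a martingale.
- A rarer *lifter*, of smaller index, keeps all slopes of still smaller index well above the carrier.

The carrier does not depend on the lifter's gains, so dragging the lifter back does no harm. The lifter's own downward steps could hurt the carrier. To prevent this we make the reward strongly skewed, so that downward steps are tiny and the carrier descends faster than the lifter.

Each pair occupies four slopes and multiplies the lifetime of an error by $Q$. The size of the error is a fixed power of $1/Q$. With about $B/4$ pairs, we can take $Q\approx n^{4/B}$.

For the upper bound, we enclose $\bar v^i$ and $v^*$ between two envelopes. The loss is controlled by their Bellman residuals at the visited states. Once stepsizes are small, the envelopes cannot expand by more than $\delta$, so they undergo only polynomially many substantial changes. Between changes, a potential with weights $(1+2/\delta)^R$ absorbs the effect of the projection. This weight is paid once, rather than once per period, which keeps $T$ out of the exponent.

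**6. Analysis of the convergence rate.**

**6.1. The hard instance.** In §§6.1–6.2, $\beta,\kappa,B$ are fixed and $n$ is sufficiently large. Set
$$m=\lfloor(B-5)/4\rfloor,\quad Q=n^{1/(m+9)},\quad\theta=Q^{-2},\quad b=Q^{-3},\quad h=\theta+b.$$
Let $T=B$, $M_t=1$, $\widehat D=B$ and $\hat r=1+\xi$, where $\xi$ is Bernoulli$(\theta)$ and independent of prices. We call an iteration a *success* if $\xi=1$ and a *failure* otherwise.

The price path is determined by one of the following scenarios.

| Scenario | $J$ | Probability |
|---|---|---|
| two base scenarios | $0$ and $1$ | $1/4$ each |
| lifter $j$, $1\le j\le m$ | $4j-1$ | $Q^{-j-1}$ |
| carrier $j$, $1\le j\le m$ | $4j+1$ | $Q^{-j}$ |
| trigger | $4m+3$ | $1/n$ |
| test | none | the remainder, at least $1/4$ |

In a scenario with index $J$, the price is $1/2$ in the first $J\le T-2$ periods and $3$ afterwards. In the test scenario, it is $4$ in periods $0,\dots,T-3$, then $p=1+\theta+b/4$, and finally $3$. The price process is Markov, because $3$ is absorbing and any other price determines the past.

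By (1) and (2), every optimal slope equals $1+\theta$. It is optimal to buy exactly when the price is $1/2$.

All estimated slopes stay in $[1,2]$. Hence the algorithm always buys at $1/2$ and never buys at $3$ or $4$. Its only possible mistake is to buy at $p$. The terminal asset level is $J$ in an indexed scenario, and $0$ or $1$ in the test scenario.

Write $y^i(R)=\bar v^i_{T-1}(3,R)-1$. A *visit* to a level refers to the last period, and $\alpha$ denotes the stepsize used there. The sample for $y$ is $\xi$. We use three facts:

- A success lowers no entry of $y$.
- A visit to level $R$ lowers no entry of index below $R$.
- For real numbers $y$ and $x$,
$$y\ge x\ \text{ and }\ x\le h\quad\Longrightarrow\quad(1-\alpha)y+\alpha\xi\ge x+\alpha(\xi-h).\tag{5}$$

Put $\Lambda=(\ln n)^2$, $A=40\kappa$, and
$$a_j=(nQ^{-j})^{-\beta},\qquad\tau_j=\lceil4\Lambda Q^{j+4}\rceil,$$
$$e_j=\frac{a_{j+1}}{2A},\qquad d_j=2A\Lambda h\,a_{j+1},\qquad D_j=\Lambda^4Qa_j.$$
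We have $a_{j+1}=Q^\beta a_j$ and $a_m=Q^{-9\beta}$, and $Q$ is a positive power of $n$. Since $1/2<\beta<1$, it follows that for $1\le j\le m$,
$$d_j\le e_j/3,\qquad D_{j-1}\le e_j/3,\qquad e_j\le D_j/4,\qquad D_m\le b/4.\tag{6}$$

For an interval $I$ of iterations, let $F_j^{\rm lif}(I)$ and $F_j^{\rm car}(I)$ be the sums of $h\alpha$ over the failures in $I$ at lifter $j$ and at carrier $j$, respectively. Let
$$S_j(I)=\sum_{\text{visits in $I$ to carrier }j}\big[\alpha(\xi-h)-d_j\xi\big].$$
Let $S'(I)$ be the sum of $\alpha(\xi-h)$ over visits in $I$ to levels $0$ and $1$. Let $S''(I)$ be the same sum over visits to level $1$ only.

**LEMMA 6.1.** *There is an event $\mathcal E$ of probability $1-o(1/n)$ on which the following hold for all intervals $I\subset(n/4,n]$ and all $1\le j\le m$.*

*(a) Every stepsize used in $I$ at lifter $j$ is at least $a_{j+1}/A$.*

*(b) If $|I|\ge\tau_{j-1}$, then $I$ contains a success at lifter $j$ and a success at carrier $j$. If $|I|\ge16\Lambda$, then $I$ contains at least $|I|/16$ tests.*

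*(c) $F_j^{\rm lif}(I)-F_j^{\rm car}(I)\le d_j$.*

*(d) $|S_j(I)|\le e_j/3$ if $|I|\le\tau_{j-1}$, and $|S_j(I)|\le D_j/4$ if $|I|\le\tau_j$.*

*(e) $|S'(I)|,|S''(I)|\le D_0/3$ if $|I|\le\tau_0$.*

**6.2. The lower bound.** The central step shows that each new lifter and carrier extend the lifetime of an overestimate by a factor $Q$.

**LEMMA 6.2.** *Assume that $\mathcal E$ occurs. Let $0\le j\le m$, and let $(i_0,i_1]\subset(n/4,n]$ have length at most $\tau_j$. If $x\le h-D_j$ and $y^{i_0}(4j+2)\ge x$, then*
$$y^i(4j+2)\ge x-D_j\qquad\text{for } i_0\le i\le i_1.$$

PROOF OF THEOREM 4.1. Fix $i\in(n/2,n]$, and note that $\tau_m=\lceil4\Lambda nQ^{-5}\rceil=o(n)$. Let $\mathcal A$ be the event that the first trigger occurs at an iteration $i_0\in(i-\tau_m,\,i-\tau_m/2]$ and is a success. Since $(1-1/n)^{n-1}\ge1/3$,
$$\mathbb P(\mathcal A)\ge\Big(\frac{\tau_m}2-1\Big)\frac{\theta}{3n}\ge\frac{\Lambda}{2}Q^{-7}.$$
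As $Q^{-7}\ge1/n$, Lemma 6.1 gives $\mathbb P(\mathcal A\cap\mathcal E)\ge\Lambda Q^{-7}/4$. We work on this event.

The first trigger uses a stepsize of at least $1/\kappa$, so $y^{i_0}(4m+2)\ge1/\kappa\ge h$. Apply Lemma 6.2 with $j=m$ and $x=h-b/4$. By (6),
$$y^k(1)\ge y^k(4m+2)\ge\theta+b/2\qquad\text{for } i_0\le k\le i-1.$$

Now consider the slope $\bar v_{T-2}(p,1)$. It changes only in tests. Every test updates it directly, whether or not a unit is bought. In a test at iteration $k\in(i_0,i-1]$, its sample is $1+y^{k-1}(1)\ge1+\theta+b/2$, and its stepsize is at least $n^{-\beta}/\kappa$. By Lemma 6.1(b), there are at least $nQ^{-5}$ such tests. Therefore
$$\bar v^{i-1}_{T-2}(p,1)\ge1+\theta+\frac b2-\exp\big(-n^{1-\beta}Q^{-5}/\kappa\big).$$
We have $m+9\ge B/4+7$ and $B(1-\beta)\ge20$. Hence $n^{1-\beta}Q^{-5}\ge Q^{7(1-\beta)}$, and the right side exceeds $p$.

The policy in iteration $i$ thus buys in the test scenario. That scenario has probability at least $1/4$, and the purchase loses $b/4$ in expectation. Since $r^*=2$, we get $L^i\ge b/32$. Consequently,
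$$\mathbb EL^i\ge\frac{\Lambda}{128}Q^{-10}\ge n^{-10/(m+9)}\ge n^{-40/B}.\qquad\square$$

The long horizon serves only to generate the law of $J$. If $B=2^k+1$, one can instead use $k$ periods with capacities $1,2,\dots,2^{k-1}$, followed by the same two final periods. Each of the first $k$ prices is below $1$ or above $2$ according to a binary digit of $J$, and is above $2$ in the test scenario. Giving each scenario its own price values keeps the process Markov. The same proof then applies with $T=k+2$ and $O(B)$ prices per period.

**6.3. The envelopes.** We return to a general instance and scale it so that $r^*=1$. Define $u^i$ and $l^i$ backward in $t$ by
$$u^i_t=\max\{\bar v^i_t,(Hu^i)_t\},\qquad l^i_t=\min\{\bar v^i_t,(Hl^i)_t\}.$$
These are slope vectors with entries in $[0,1]$. Backward induction shows that both $\bar v^i$ and $v^*$ lie between $l^i$ and $u^i$. It also shows that
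$$u\ge\bar v^i\ \text{ and }\ u\ge Hu\quad\Longrightarrow\quad u\ge u^i,\tag{7}$$
with the reverse statement for $l^i$. The residual at the visited state is
$$\rho_t^i=\max_{R\in I_t^i}\big[(u^{i-1}-Hu^{i-1})+(Hl^{i-1}-l^{i-1})\big]_t(P_t^i,R).$$

**LEMMA 6.3.** *For sampled updates and for exact ones, $\mathbb EL^i\le B\sum_t\mathbb E\rho_t^i$.*

PROOF OF PROPOSITION 4.1. Write $u=u^{i-1}$. A directly updated slope satisfies
$$\bar v^i\le(1-\alpha)u+\alpha Hu\le u$$
at its own index. The projection raises only slopes of smaller index, where $u$ is at least as large. Hence $\bar v^i\le u$, and (7) gives $u^i\le u$.

At a directly updated slope it follows that
$$u^i=\max\{\bar v^i,Hu^i\}\le u-\alpha(u-Hu).$$
The symmetric statements hold for $l^i$. Thus the sum of all entries of $u^i-l^i$ decreases by at least $\underline\alpha\sum_t\rho_t^i$ in iteration $i$. This sum lies in $[0,Z]$, so Lemma 6.3 completes the proof. $\square$

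**6.4. The upper bound.** With sampled updates, the envelopes are only approximately monotone. Fix $n$ and $\delta$, and put
$$\eta=\frac{\delta}{T(B+1)},\qquad\bar\alpha=\frac{\eta^2}{\ln(Zn)}\le\frac\eta2.$$
Call an iteration *coarse* if one of its stepsizes exceeds $\bar\alpha$. Such a stepsize requires a visit count below $(\kappa/\bar\alpha)^{1/\beta}$. Hence there are at most $Z(\kappa/\bar\alpha)^2$ coarse iterations.

**LEMMA 6.4.** *With probability at least $1-2n^{-3}$, the following holds for all $0\le s\le s'\le n$. If $(s,s']$ contains no coarse iteration, then $u^{s'}\le u^s+\delta$ and $l^{s'}\ge l^s-\delta$.*

PROOF OF THEOREM 4.2. We treat the upper envelope in three parts. The argument for the lower envelope reverses the signs and the order of the asset indices.

(i) *A reference vector that seldom changes.* Set $U^0=u^0$. Let $U^i=U^{i-1}$ unless $\|u^i-U^{i-1}\|_\infty>2\delta$. In that case let $U^i=u^i$, and call $i$ a *reset*. Then $\|u^i-U^i\|_\infty\le2\delta$ for every $i$.

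Assume the event of Lemma 6.4, and consider a stretch of indices with no coarse iteration after its first index. Let $s<s'$ be consecutive resets in this stretch. Since $u^{s'}\le u^s+\delta$, some entry falls by more than $2\delta$ from $s$ to $s'$. At time $s$, that entry is within $\delta$ of its running minimum over the stretch. Its running minimum therefore falls by more than $\delta$.

This happens at most $1/\delta$ times per entry, so a stretch contains at most $1+Z/\delta$ resets. Outside the event of Lemma 6.4 there are at most $n$ resets. The number $\nu$ of resets up to $n$ thus satisfies
$$\mathbb E\nu\le\Big(1+\frac{Z\kappa^2}{\bar\alpha^2}\Big)\Big(1+\frac Z\delta\Big)+1\le\frac{5Z^2\kappa^2}{\bar\alpha^2\delta}.\tag{8}$$

(ii) *A weighted potential.* Let $w=1+2/\delta$ and $\varphi(x)=(x^+)^2/2$. Define
$$X^i=\bar v^i-HU^i-3\delta,\qquad\Psi^i=\sum_{t,P,R}w^R\varphi\big(X_t^i(P,R)\big)\in[0,Zw^B].$$
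Hold $U=U^{i-1}$ fixed during iteration $i$, and consider period $t$. Write $\alpha=\alpha_t^i$ and $X(R)=X_t^{i-1}(P_t^i,R)$.

Given $\mathcal F_t^i$, each sample slope has mean
$$H\bar v^{i-1}\le Hu^{i-1}\le HU+2\delta.$$
So when $X(R)>0$, the expected increment of a directly updated slope is at most $-\alpha\delta$. Its increment is always at most $\alpha$ in absolute value. Since $\varphi'$ is 1-Lipschitz, the expected change of its $\varphi$-term is at most
$$-\alpha\delta X(R)^++\alpha^2/2.$$

Lowering a slope cannot increase $\Psi$. The projection raises only slopes of index $R'<R=R_t^i$. Such a slope rises by at most $\alpha$. Because $HU$ is nonincreasing in the asset index, its new $X$-value is at most $X(R)+\alpha$. Its $\varphi$-term therefore increases by at most $\alpha(X(R)^++\alpha)$. The total weight of these slopes is at most $w^R/(w-1)=\delta w^R/2$.

Combining the two effects and using $\delta w/2\ge1$, the conditional expected change of $\Psi$ in period $t$ is at most
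$$-\frac{\alpha\delta}2\sum_{R\in I_t^i}w^RX(R)^++2w^B\alpha^2\le-\alpha Y_t^i+2w^B\alpha^2,$$
where $Y_t^i=\max_{R\in I_t^i}X(R)^+$.

A reset adds at most $Zw^B$ to $\Psi$. Also $\sum_{i,t}(\alpha_t^i)^2\le Z\kappa^2\sum_{N\ge1}N^{-2\beta}$. Summing over $i\le n$ and using $\alpha_t^i\ge n^{-\beta}/\kappa$, we obtain
$$\sum_{i\le n}\sum_t\mathbb EY_t^i\le\kappa n^\beta Zw^B\Big(1+\mathbb E\nu+2\kappa^2\sum_{N\ge1}N^{-2\beta}\Big).\tag{9}$$

(iii) *From the potential to the loss.* Entrywise,
$$u^{i-1}-Hu^{i-1}=(\bar v^{i-1}-Hu^{i-1})^+\le(X^{i-1})^++5\delta.$$
Adding the corresponding bound for the lower envelope gives $\rho_t^i\le10\delta+Y_t^i+\widetilde Y_t^i$, where $\widetilde Y_t^i$ also satisfies (9). Now apply Lemma 6.3, (8) and (9). The stated bound follows from $w\le3/\delta$, $B\le Z$, and $\bar\alpha^{-2}\le Z^8\delta^{-4}\ln^2(Zn)$. $\square$

**7. Conclusions.** With visit-count stepsizes of order $N^{-\beta}$, $1/2<\beta<1$, the almost sure convergence of ADP-lagged can be strengthened to a polynomial rate for the average loss. For large $B$, the best exponent valid across instances has order $1/B$. The obstruction is already present for a linear value function and exact initial slopes, and it disappears when expectations replace samples.

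The lower bound is a worst-case statement. Its instance changes with $n$ and contains a level visited with probability $1/n$, although the wrong decision is made in a scenario of probability at least $1/4$. We have not matched the constants in the two exponents or their dependence on $\beta$. The theorems do not cover the harmonic stepsize given as an example in [12], and the lower bound does not cover stepsizes that depend only on the iteration number.

**Appendix A. Summary of elements.**

- *Size:* $B$ is the largest asset level, and $Z$ is the number of postdecision states.
- *Hard instance:* $Q$ is the ratio between scales, $1+\theta$ is the true slope, and $b$ is the order of the bias.
- *Scale $j$:* $a_j$ is the order of the carrier's stepsize, $e_j$ is the guaranteed lift, and $d_j$ is a reserve against the lifter's downward steps. The slopes drop by at most $D_j$ in $\tau_j$ iterations.
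- *Upper bound:* $u^i,l^i$ are the envelopes, $\rho_t^i$ is their residual, and $U^i$ is the reference vector.

**Appendix B. Proofs.**

**Proof of Lemma 6.1.** Let $X$ be binomial with mean $\mu$. Markov's inequality applied to $2^X$ and to $2^{-X}$ gives
$$\mu/2-\Lambda\le X\le2\mu+\Lambda\tag{10}$$
with probability at least $1-2\cdot2^{-\Lambda}$. We require (10) for the number of occurrences of every scenario, and of every scenario–reward pair, in every subinterval of $[1,n]$.

We also use the inequality of Freedman [6]. If a martingale starts at zero, has increments bounded by $1$ in absolute value, and has total conditional variance at most $V$, then its final value exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2z))$. For $z=\Lambda(1+\sqrt V)$, this probability is at most $2e^{-\Lambda/4}$.

The stepsize is chosen before $\xi$ is observed. We may therefore require, for each carrier $j$ and each interval $I$, that
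$$\Big|\sum_{\text{visits in }I}\min(\alpha,Aa_j)(\xi-\theta)\Big|\le Aa_j\Lambda(1+\sqrt\mu),\qquad\mu=\theta Q^{-j}|I|.\tag{11}$$
We require the same, with $j=0$, for the two sets of visits defining $S'$ and $S''$. There are $O(n^2)$ requirements in all, so their intersection $\mathcal E$ has probability $1-o(1/n)$.

Assume $\mathcal E$. Consider a lifter or carrier of probability $Q^{-j}$, where $j\le m+1$, so that $nQ^{-j}\ge Q^8$. Throughout $(n/4,n]$, its visit count lies in $[nQ^{-j}/10,\,3nQ^{-j}]$. By (4), its stepsizes lie in $[a_j/A,\,Aa_j]$. The base scenarios give levels $0$ and $1$ counts of at least $n/40$, so their stepsizes are at most $Aa_0$. This proves (a) and removes the truncation in (11).

A success at lifter $j$ has probability $Q^{-j-3}$, and a success at carrier $j$ is more likely. A test has probability at least $1/4$. Thus (b) follows from (10).

For (c), the stepsize bounds and (10) give
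$$F_j^{\rm lif}(I)\le hAa_{j+1}\big(2Q^{-j-1}|I|+\Lambda\big),\qquad F_j^{\rm car}(I)\ge\frac{ha_j}A\Big(\frac{Q^{-j}|I|}4-\Lambda\Big).$$
Since $\beta<1$, we have $2AQ^{\beta-1}\le1/(4A)$. The terms proportional to $|I|$ then have a nonpositive difference. The remaining terms total at most $2Ah\Lambda a_{j+1}=d_j$.

For (d), write $\xi-h=(\xi-\theta)-b$. By (10) and (11),
$$|S_j(I)|\le Aa_j\Lambda(1+\sqrt\mu)+bAa_j(2\mu/\theta+\Lambda)+d_j(2\mu+\Lambda).$$
Now $b/\theta=1/Q$ and $d_j\le4A\Lambda a_j/Q$. Hence
$$|S_j(I)|=O\big(\Lambda^2a_j(1+\sqrt\mu+\mu/Q)\big).$$
If $|I|\le\tau_{j-1}$, then $\mu\le5\Lambda Q$. The bound is then $O(\Lambda^3Q^{1/2}a_j)$, which is $o(e_j)$ because $\beta>1/2$. If $|I|\le\tau_j$, then $\mu\le5\Lambda Q^2$, and the bound is $O(\Lambda^3Qa_j)=o(D_j)$.

The last calculation, with $j=0$ and without the term in $d_j$, proves (e). $\square$

**Proof of Lemma 6.2.** We use induction on $j$.

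For $j=0$, we claim that
$$y^i(1)\ge x+S'((i_0,i]),\qquad y^i(2)\ge x-2D_0/3+S''((i_0,i]).$$
By Lemma 6.1(e), both right sides are at most $h$. So (5) preserves the inequalities under direct updates. The projection never lowers $y(1)$. It can lower $y(2)$ only to $y^i(1)\ge x-D_0/3$, which is at least the second right side. The claim follows and gives $y^i(2)\ge x-D_0$.

Now let $j\ge1$. Let $r(i)$ and $s(i)$ be the last successes in $(i_0,i]$ at lifter $j$ and at carrier $j$, respectively. Each is set to $i_0$ if there is no such success. Define
$$z(i)=x-e_j+S_j((i_0,i]),\qquad\tilde z(i)=z(s(i))+d_j-F_j^{\rm lif}((s(i),i]).$$
Since $z(i)=z(s(i))-F_j^{\rm car}((s(i),i])$, Lemma 6.1(c) gives
$$z(i)\le\tilde z(i)\le z(s(i))+d_j.\tag{12}$$
By Lemma 6.1(d) and (6),
$$z(i)\ge x-D_j,\qquad z(i)+e_j\le h-D_{j-1}.\tag{13}$$
In particular, $z$ and $\tilde z$ never exceed $h$, so (5) applies to them. By Lemma 6.1(b), both $i-r(i)$ and $i-s(i)$ are less than $\tau_{j-1}$. Lemma 6.1(d) then gives
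$$|z(r(i))-z(s(i))|\le e_j/3.\tag{14}$$

We prove by induction on $i$ that
$$y^i(4j+2)\ge z(i),\qquad y^i(4j)\ge\tilde z(i),\qquad y^{r(i)}(4j-2)\ge z(r(i))+e_j.\tag{15}$$
Together with (13), the first inequality proves the lemma. All three hold at $i_0$, because $y^{i_0}$ is nonincreasing and $d_j\le e_j$. The third needs to be rechecked only at a success at lifter $j$. There are six cases for iteration $i$.

*Case 1. A visit to a level at most $4j-3$.* The quantities $r,s,z,\tilde z$ do not change. By (13) and the third inequality in (15), the lemma for $j-1$ applies on $(r(i),i]$. Using (6), (14) and (12),
$$y^i(4j-2)\ge z(r(i))+e_j-D_{j-1}\ge z(s(i))+e_j/3\ge\tilde z(i).$$
The projection can lower $y(4j)$ and $y(4j+2)$ only to a value at least $y^i(4j-2)$. So (15) is preserved.

*Case 2. A failure at lifter $j$.* By (5),
$$y^i(4j)\ge\tilde z(i-1)-\alpha h=\tilde z(i).$$
Also $y^i(4j+2)=\min\{y^{i-1}(4j+2),y^i(4j)\}\ge z(i)$, by (12).

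*Case 3. A success at lifter $j$.* No entry decreases, and $z,\tilde z$ do not change. By (5), (12) and Lemma 6.1(a),
$$y^i(4j-2)\ge y^i(4j)\ge z(i)+\alpha(1-h)\ge z(i)+e_j.$$
This is the third inequality in (15), since $r(i)=i$.

*Case 4. A failure at carrier $j$.* By (5), $y^i(4j+2)\ge z(i-1)-\alpha h=z(i)$. The entry $y(4j)$ is not lowered, and $\tilde z$ does not change.

*Case 5. A success at carrier $j$.* By (5),
$$y^i(4j)\ge y^i(4j+2)\ge z(i-1)+\alpha(1-h)=z(i)+d_j=\tilde z(i).$$

*Case 6. A visit to a level at least $4j+3$.* No entry of index at most $4j+2$ is lowered, and the bounds do not change. $\square$

**Proof of Lemma 6.3.** Fix the iteration $i$ and suppress it, writing $u,l,\bar v$ for the vectors at the end of iteration $i-1$. Define
$$g_t=\max_{R\in I_t}(u-l)_t(P_t,R),\qquad g_T=0.$$
We first show that
$$g_t\le\rho_t+\mathbb E[g_{t+1}\mid\mathcal F_t].\tag{16}$$
For $t=T-1$, this holds because $(Hu)_{T-1}=(Hl)_{T-1}$.

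For $t<T-1$, fix $R\in I_t$ and write $P=P_{t+1}$ and $M=M_{t+1}$. In the next two displays, slopes are taken in period $t+1$ at price $P$. Put
$$c=\max(R,R_{t+1}),\qquad c'=\min(R+M,R_{t+1}+1).$$
Then $R\le c\le c'\le R+M$, and $c,c'\in I_{t+1}$.

The median of $P,u(R),u(R+M)$ is at most $\max\{P,u(c')\}$. It is also at most $u(c)$. This is clear if $c=R$. If $c>R$, then $R_{t+1}>R_t$, and (3) gives $u(c)\ge\bar v(c)\ge P$. Therefore
$$\operatorname{med}\{P,u(R),u(R+M)\}\le\operatorname{med}\{P,u(c),u(c')\}.$$

Similarly, the median of $P,l(R),l(R+M)$ is at least $\min\{P,l(c)\}$. It is also at least $l(c')$. This is clear if $c'=R+M$. Otherwise $R_{t+1}<R_t+M$, and (3) gives $l(c')\le\bar v(c')\le P$. Therefore
$$\operatorname{med}\{P,l(R),l(R+M)\}\ge\operatorname{med}\{P,l(c),l(c')\}.$$

The median is nonexpansive in the maximum norm, so the two right sides differ by at most $g_{t+1}$. Taking expectations gives $(Hu-Hl)_t(P_t,R)\le\mathbb E[g_{t+1}\mid\mathcal F_t]$, which proves (16). Iterating, $\mathbb Eg_t\le\sum_{t'}\mathbb E\rho_{t'}$ for each $t$.

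By telescoping the optimality equations, $\mathbb EL^i$ is the expected sum over $t$ of
$$\max_{0\le x\le M_t}\big[-P_tx+V_t^*(P_t,R_{t-1}+x)\big]-\big[-P_tx_t+V_t^*(P_t,R_t)\big].$$
Suppose that a larger order is feasible. By concavity and (3), each extra unit gains at most
$$v_t^*(P_t,R_t+1)-\bar v_t(P_t,R_t+1)\le g_t.$$
Likewise, each unit removed gains at most $\bar v_t(P_t,R_t)-v_t^*(P_t,R_t)\le g_t$. The term for period $t$ is thus at most $M_tg_t$, and $\sum_tM_t=B$. $\square$

**Proof of Lemma 6.4.** Fix a slope $(t,P,R)$. If iteration $i$ updates it directly with a stepsize at most $\bar\alpha$, let $\tilde\alpha_i$ be that stepsize and let $\zeta_i$ be the sample slope minus its conditional mean. Otherwise set both to zero.

Samples lie in $[0,1]$. With $\lambda=8\eta/\bar\alpha$, Hoeffding's lemma gives
$$\mathbb E[e^{\pm\lambda\tilde\alpha_i\zeta_i}\mid\mathcal F_t^i]\le e^{\lambda^2\tilde\alpha_i^2/8}\le e^{\lambda\eta\tilde\alpha_i}.$$
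Apply the maximal inequality for nonnegative supermartingales, and take a union bound over slopes, signs and starting times. With probability at least $1-2Zn\,e^{-4\eta^2/\bar\alpha}\ge1-2n^{-3}$,
$$\sum_{k<i\le k'}\tilde\alpha_i(\pm\zeta_i-\eta)\le\eta/2\qquad\text{for all slopes and all }0\le k\le k'\le n.\tag{17}$$

Assume (17), and suppose that $(s,s']$ contains no coarse iteration. Write $u=u^s$, and define offsets
$$o_t(R)=\eta\big[(T-t)(B+1)-R+1\big].$$
For $t<T$ and $1\le R\le B$, they satisfy
$$2\eta\le o_t(R)\le\delta,\qquad o_t(R+1)=o_t(R)-\eta,\qquad o_t(R)\ge o_{t+1}(1)+2\eta.$$
We claim that $\bar v^i\le u+o$ for $s\le i\le s'$.

If not, take the first iteration $i$ with a violation and a period and price at which it occurs. Take the largest violating index $R$ there. Let $k\in[s,i)$ be the last iteration with
$$\bar v^k(R)\le u(R)+o_t(R)-\eta.$$
For $k<j\le i$ and $R<B_t$, our choices imply
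$$\bar v^j(R)>u(R)+o_t(R)-\eta\ge u(R+1)+o_t(R+1)\ge\bar v^j(R+1).$$
A slope raised by the projection equals the slope of the next index, and the slope of index $B_t$ is never raised by it. Hence the projection does not raise this slope during $(k,i]$.

In iteration $k+1$, the slope rises by at most $\bar\alpha\le\eta/2$. For $k+2\le j\le i$, there is no violation at $j-1$, so
$$\bar v^{j-1}(R)>(Hu)(R)+o_{t+1}(1)+\eta\ge(H\bar v^{j-1})(R)+\eta.$$
Its increment in iteration $j$ is therefore at most $\tilde\alpha_j(\zeta_j-\eta)$. By (17), these increments total at most $\eta/2$. Thus $\bar v^i(R)\le u(R)+o_t(R)$, a contradiction.

We conclude that $\bar v^{s'}\le u+\delta$. Also $H(u+\delta)\le Hu+\delta\le u+\delta$. By (7), $u^{s'}\le u^s+\delta$. The proof for the lower envelope reverses the signs and replaces $R$ by $B+1-R$ in the offsets. $\square$
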